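\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Single-Copy CECA: When Communication-Optimal Exact Consensus\\ Needs No Auxiliary Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact consensus among $n$ agents takes at least $\tau=\lceil\log_2 n\rceil$ rounds when each agent sends and receives one message per round. The communication-optimal exact consensus algorithm (CECA), on which DSGD-CECA is built, attains this bound for every $n$, but each agent stores two model-sized vectors. One vector is known to suffice when $n$ is a power of 2. In this paper, we determine whether the second vector is necessary for all but a vanishing fraction of network sizes. Write $N=2^\tau$ and $n=N-k$. For odd $n$, one vector suffices if and only if $n\le 3N/4$, and negative weights are then unavoidable. For even $n$, the threshold lies at $k=\tilde\Theta(\sqrt N)$: one vector suffices when $k\ge 25\tau^3\sqrt N$ and does not when $0<k<\sqrt N/3$. In the latter range, every $\tau$-round linear algorithm stores at least $1+1/k-3/\sqrt N$ vectors per agent on average, even with unlimited message length. Thus CECA's memory is asymptotically optimal at $n=2^\tau-1$, while it can be halved for asymptotically three quarters of the sizes between consecutive powers of 2.
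\end{abstract}

\section{Introduction}

Decentralized training replaces the parameter server by messages between agents. Its basic operation is average consensus, in which each of $n$ agents holds a vector and all of them must obtain the mean. For a large model, both the number of rounds and the number of model-sized vectors kept by an agent are significant costs. Throughout the paper, $n\ge2$ and
\[
\tau=\lceil\log_2n\rceil,\qquad N=2^\tau,\qquad k=N-n .
\]

\begin{table}[t]
\centering
\caption{\small Exact averaging with one peer per round. ``Vectors'' counts the vectors an agent keeps between rounds. The last four rows are proved here and refer to the 2-port model.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{lccl}
\toprule
\textbf{Algorithm or bound} & \textbf{Rounds} & \textbf{Vectors} & \textbf{Size $n$}\\
\midrule
One-peer exponential \citep{ying} & $\tau$ & 1 & power of 2\\
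Folded hypercube \citep{thakur} & $\tau+1$ & 1 & arbitrary\\
Base-2 graph \citep{takezawa} & $\le2\log_2n+2$ & 1 & arbitrary\\
CECA \citep{barnoy,ding} & $\tau$ & 2 & arbitrary\\
\midrule
Algorithm, Theorem \ref{thm:34} & $\tau$ & 1 & $n\le 3N/4$\\
Algorithm, Theorem \ref{thm:even} & $\tau$ & 1 & even, $k\ge25\tau^3\sqrt N$\\
Lower bound, Theorem \ref{thm:odd} & $\tau$ & $>1$ & odd, $n>3N/4$\\
Lower bound, Theorem \ref{thm:window} & $\tau$ & $\ge1+\frac1k-\frac3{\sqrt N}$ & $0<k<\sqrt N/3$\\
\bottomrule
\end{tabular}
\end{table}

The number of inputs that can influence an agent at most doubles in a round, so $\tau$ rounds are necessary. When $n=N$, the one-peer hypercube and exponential graphs finish in $\tau$ rounds with one vector per agent \citep{shi,ying}. To remove the restriction on $n$, \citet{ding} build decentralized SGD (DSGD) on the algorithm of \citet{barnoy}, which they call CECA. They also extend it to undirected communication for even $n$.

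CECA pays for this generality in memory. Each agent keeps two running averages, one with and one without its own input, and DSGD-CECA accordingly keeps an auxiliary model next to the local model. The known algorithms that keep one vector for arbitrary $n$ spend extra rounds instead; see Table \ref{tab:summary}. This leads to the following question. \emph{For which $n$ is the auxiliary variable necessary for exact consensus in the optimal number of rounds, and how much auxiliary memory is needed?} The answer depends on the parity of $n$ and on its distance to the next power of 2.

\subsection{Contributions}

\begin{itemize}[leftmargin=10pt]
\item We settle every odd size. A $\tau$-round algorithm with one vector per agent exists if and only if $n\le3N/4$. The construction is explicit and also covers every even $n\le3N/4$. Convex combinations suffice for these even sizes, but for no odd size.

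\item We locate the threshold for even sizes up to a factor $O(\tau^3)$. The auxiliary variable can be removed when $k\ge25\tau^3\sqrt N$, and it cannot when $0<k<\sqrt N/3$.

\item We prove that sizes just below a power of 2 need at least $1+1/k-3/\sqrt N$ vectors per agent on average. When $k$ is a power of 2, we give an algorithm that uses $1+1/k$. In particular, CECA's two vectors cannot be replaced by $2-\varepsilon$ vectors for all $n$.

\item We extend the constructions to the 1-port model. We also show that a positive fraction of the even sizes need auxiliary memory in the 1-port model but not in the 2-port model.
\end{itemize}

\textbf{Notes.} As in \citet{ding}, any two agents may communicate and the schedule is fixed in advance. Our results concern the consensus problem. The mixing matrices we construct are in general not doubly stochastic, and we claim no new convergence rate for DSGD. Theorem \ref{thm:even} is asymptotic, since its hypothesis can hold only for $\tau\ge45$. The other results apply at ordinary cluster sizes. For example, 20, 23 or 28 agents can average in five rounds with one vector each, whereas 25 agents cannot.

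\section{Preliminary and Related Work}

\subsection{Preliminary}

\textbf{Problem.} Agent $i\in[n]=\{1,\dots,n\}$ starts with $u_i\in\R^d$. After $\tau$ rounds, every agent must hold $\bar u=\frac1n\sum_iu_i$, for all inputs.

\textbf{Communication models.} In the \emph{2-port model}, round $r$ is described by a permutation $\pi_r$ of $[n]$, and agent $i$ receives from agent $\pi_r(i)$. In the \emph{1-port model}, $n$ is even and $\pi_r$ is a perfect matching. An agent may ignore what it receives, so both models allow idle agents. We use the 2-port model unless stated otherwise.

\textbf{Algorithms and memory.} Our constructions use a narrow class of algorithms, while our memory lower bounds hold for a broad one.

\begin{definition}[\sc Single-copy algorithm]
A single-copy algorithm sets $x_i^{(0)}=u_i$, performs
\begin{equation}\label{eq:single}
x_i^{(r)}=\alpha_i^{(r)}x_i^{(r-1)}+\beta_i^{(r)}x_{\pi_r(i)}^{(r-1)},\qquad r=1,\dots,\tau,
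\end{equation}
with real scalar weights, and ends with $x_i^{(\tau)}=\bar u$ for all $i$.
\end{definition}

\begin{definition}[\sc Linear algorithm]
In a linear algorithm, the state $x_i^{(r)}$ has any dimension $D_i^{(r)}$ and is any linear function of $x_i^{(r-1)}$ and $x_{\pi_r(i)}^{(r-1)}$. Again $x_i^{(0)}=u_i$ and $x_i^{(\tau)}=\bar u$.
\end{definition}

Both definitions require exactly $\tau$ rounds. The dimension $D_i^{(r)}$ counts everything kept between rounds, including the input if it is retained. The receive buffer is not counted. CECA has $D_i^{(r)}\le2d$.

A linear algorithm may split vectors, mix coordinates and send its entire state. Our memory lower bounds also cover differentiable nonlinear updates, because differentiating at one input gives a linear algorithm with the same dimensions.

\subsection{Related work}

\textbf{Finite-time consensus.} \citet{shi} show that pairwise averaging with equal weights reaches the mean in finite time only when $n$ is a power of 2. The Base-2 graph of \citet{takezawa} handles every $n$ with symmetric doubly stochastic matrices, in up to twice the optimal number of rounds. \citet{nguyen} and \citet{jiang} give further sparse factorizations of the averaging matrix. \citet{nguyen} point out CECA's additional copy and leave its study for future work. Negative weights are a known tool for finite-time consensus on a fixed graph \citep{hendrickx}.

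\textbf{Allreduce.} Round-optimal algorithms for arbitrary $n$ go back to \citet{barnoy} and \citet{bruck}; see \citet{traff} for recent algorithms on similar circulant patterns. One vector per agent is always enough for $\tau+1$ rounds: the $n-N/2$ surplus agents hand their inputs to partners, the other agents run a hypercube, and the result is handed back \citep{thakur}. \citet{rabenseifner} refine this by eliminating surplus agents in small groups. Our question is therefore whether the optimum with one vector is $\tau$ or $\tau+1$. We know of no earlier characterization of these sizes and no earlier memory lower bound for $\tau$-round averaging.

\textbf{Borrowed tools.} Our three-agent example rests on three sparse combinations, any two of which determine the sum. This is the introductory example of gradient coding \citep{tandon}. We also use the standard transposition principle for linear circuits and a rank inequality of \citet{marsaglia}.

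\section{Single-Copy Exact Consensus}

\subsection{2-port algorithms}

\textbf{Matrix formulation.} Call a square matrix \emph{2-sparse} if each row and each column has at most two nonzero entries. The following lemma lets us ignore which agent holds which value. Its proof is in Appendix \ref{app:notation}.

\begin{lemma}\label{lem:matrix}
A single-copy algorithm for $n$ agents exists if and only if $\one_n\one_n^\top$ is a product of $\tau$ matrices that are 2-sparse. If the factors are nonnegative, every update \eqref{eq:single} can be made a convex combination.
\end{lemma}

\textbf{Example.} For $n=3$, let agent $i$ receive from agent $i+1\pmod3$ in both rounds. The first round computes
\begin{equation}\label{eq:three}
f_1=2u_1+u_2,\qquad f_2=u_2+2u_3,\qquad f_3=u_1-u_3 .
\end{equation}
The second computes $(f_1+f_2)/6$, $(f_2+f_3)/3$ and $(f_1-f_3)/3$, all of which equal $\bar u$.

\textbf{Main idea.} Two rounds reduce the inputs to $\lceil n/4\rceil$ partial sums, with three copies of each. We divide the agents into three teams and give each team one copy of every partial sum. A team must then add a few values and deliver the result to all its members. This is the transpose of adding all members' values and delivering the result to a few, so the construction can be repeated.

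\begin{theorem}[\sc Sizes up to $3N/4$]\label{thm:34}
A single-copy algorithm exists whenever $n\le3N/4$. If $n$ is also even, all updates can be chosen as convex combinations.
\end{theorem}

The proof is in Appendix \ref{app:34}. Even sizes can come much closer to $N$.

\begin{theorem}[\sc Even sizes]\label{thm:even}
A single-copy algorithm exists whenever $n$ is even and $k\ge25\tau^3\sqrt N$.
\end{theorem}

\textbf{Challenges.} When $k\ll N$, each input must double its reach in nearly every round. No agent can afford to hold a short partial sum in the early rounds, although such a sum is the natural way to handle the remainder of $n$ modulo a power of 2.

The proof in Appendix \ref{app:even} recovers the remainder from long sums. After pairing the inputs, we have two copies of each pair sum, which we group into two shifted systems of blocks. Two overlapping blocks can output the sum over their set difference while giving up only $O(\tau^2)$ copies of their own sums. This lets a representation of the total switch from one system to the other at many different places, which spreads the cost. Finally, we join a schedule of $\lceil\tau/2\rceil$ rounds to the transpose of a schedule of $\lfloor\tau/2\rfloor$ rounds.

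For special sizes, such as $28$, $120$ and $496$, the factor $\tau^3$ is not needed. The short proof is in Appendix \ref{app:special}.

\begin{proposition}\label{prop:special}
If $\tau\ge3$ is odd and $k=\sqrt{N/2}$, a single-copy algorithm with convex weights exists.
\end{proposition}

\subsection{1-port algorithms}

A pair of 1-port agents can simulate one 2-port agent; see Appendix \ref{app:special}.

\begin{corollary}\label{cor:oneport}
A 1-port single-copy algorithm exists if $n$ is even and $n\le3N/4$. It also exists if $4\mid n$ and $k\ge36\tau^3\sqrt N$.
\end{corollary}

\section{Necessity of the Auxiliary Variable}

The proofs for this section are in Appendix \ref{app:lower}.

\subsection{Odd sizes}

\textbf{Odd cycles in the last round.} If $n$ is odd, $\pi_\tau$ has an odd cycle. Without auxiliary memory, some three agents on this cycle must have missed pairwise disjoint sets of inputs before the last round, as in \eqref{eq:three}. Each of these sets has at least $n-N/2$ elements.

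\begin{theorem}[\sc Odd sizes]\label{thm:odd}
Let $n\ge3$ be odd.
\begin{enumerate}[label=(\roman*)]
\item If $n>3N/4$, every linear algorithm has $D_i^{(\tau-1)}>d$ for some $i$.
\item No single-copy algorithm has only nonnegative weights.
\end{enumerate}
\end{theorem}

\subsection{Sizes just below a power of 2}

\textbf{Duplicate paths.} Any communication pattern has $N$ paths into each agent but only $n$ inputs, so some inputs can arrive twice. When $k$ is small, these duplicates form a sparse matrix of high rank. Correcting them requires memory at the middle round.

\begin{theorem}[\sc Memory lower bound]\label{thm:window}
If $0<k<\sqrt N/3$, every linear algorithm satisfies
\[
\frac1n\sum_{i=1}^nD_i^{(\lfloor\tau/2\rfloor)}\ \ge\ \Big(1+\frac1k-\frac3{\sqrt N}\Big)d\ >\ d .
\]
\end{theorem}

\begin{proposition}\label{prop:tight}
If $k=2^a<\sqrt N/3$ for an integer $a\ge0$, there is a linear algorithm in which $n/k$ agents store two vectors, all other agents store one, and every message is one vector.
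\end{proposition}

\begin{remark}
At $n=2^\tau-1$, Theorem \ref{thm:window} requires $2-o(1)$ vectors per agent, which matches CECA. Proposition \ref{prop:tight} shows that the term $1/k$ cannot be increased. Proposition \ref{prop:special} shows that the range of $k$ cannot be extended to $\sqrt{N/2}$.
\end{remark}

Among the sizes in $(N/2,N]$, Theorem \ref{thm:34} covers $N/4$, Theorem \ref{thm:even} covers a further $N/8-O(\tau^3\sqrt N)$, and Theorem \ref{thm:odd} excludes $N/8$. This gives the following classification.

\begin{corollary}
For odd $n\ge3$, a single-copy algorithm exists if and only if $n\le3N/4$. The fraction of all sizes $n\in(N/2,N]$ that admit one is $3/4-O(\tau^3/\sqrt N)$.
\end{corollary}

\subsection{The 1-port model}

Theorem \ref{thm:window} applies to 1-port algorithms as a special case. These algorithms also face a parity obstruction of their own.

\begin{theorem}\label{thm:oneport}
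If $n>2$, $n\equiv2\pmod4$ and $n>7N/8$, every 1-port linear algorithm has $D_i^{(\tau-2)}>d$ for some $i$.
\end{theorem}

By Theorem \ref{thm:even}, almost all of these sizes admit a 2-port single-copy algorithm. Hence the two models have different memory requirements, although \citet{ding} show that they need the same number of rounds for even $n$.

\section{Conclusion}

We determined when communication-optimal exact consensus needs an auxiliary variable, for every odd size and almost every even size. The threshold is $n=3N/4$ for odd sizes and $N-n=\tilde\Theta(\sqrt N)$ for even sizes. CECA's memory is asymptotically optimal in the worst case, yet half of it can be saved for most $n$.

The even sizes $n>3N/4$ with $\sqrt N/3\le k<25\tau^3\sqrt N$ are not classified in general. In the 1-port model, the sizes $n\equiv2\pmod4$ between $3N/4$ and $7N/8$ also remain open. The new schedules can serve wherever an exact average is computed, but we have not analyzed them with a gradient step after every round.

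\begin{thebibliography}{99}

\bibitem[Bar-Noy et~al.(1993)]{barnoy}
A.~Bar-Noy, S.~Kipnis, and B.~Schieber. An optimal algorithm for computing census functions in message-passing systems. \emph{Parallel Processing Letters}, 3(1):19--23, 1993.

\bibitem[Bruck and Ho(1993)]{bruck}
J.~Bruck and C.-T. Ho. Efficient global combine operations in multi-port message-passing systems. \emph{Parallel Processing Letters}, 3(4):335--346, 1993.

\bibitem[Ding et~al.(2023)]{ding}
L.~Ding, K.~Jin, B.~Ying, K.~Yuan, and W.~Yin. DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm. In \emph{ICML}, 2023. arXiv:2306.00256.

\bibitem[Hendrickx et~al.(2014)]{hendrickx}
J.~M. Hendrickx, R.~M. Jungers, A.~Olshevsky, and G.~Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. \emph{Automatica}, 50(2):635--640, 2014.

\bibitem[Jiang et~al.(2024)]{jiang}
X.~Jiang, E.~D.~H. Nguyen, C.~A. Uribe, and B.~Ying. Sparse factorization of the square all-ones matrix of arbitrary order. arXiv:2401.14596, 2024.

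\bibitem[Marsaglia and Styan(1974)]{marsaglia}
G.~Marsaglia and G.~P.~H. Styan. Equalities and inequalities for ranks of matrices. \emph{Linear and Multilinear Algebra}, 2(3):269--292, 1974.

\bibitem[Nguyen et~al.(2023)]{nguyen}
E.~D.~H. Nguyen, X.~Jiang, B.~Ying, and C.~A. Uribe. On graphs with finite-time consensus and their use in gradient tracking. arXiv:2311.01317, 2023.

\bibitem[Rabenseifner and Tr\"aff(2004)]{rabenseifner}
R.~Rabenseifner and J.~L. Tr\"aff. More efficient reduction algorithms for non-power-of-two number of processors in message-passing parallel systems. In \emph{EuroPVM/MPI}, LNCS 3241, pages 36--46, 2004.

\bibitem[Shi et~al.(2016)]{shi}
G.~Shi, B.~Li, M.~Johansson, and K.~H. Johansson. Finite-time convergent gossiping. \emph{IEEE/ACM Transactions on Networking}, 24(5), 2016. arXiv:1206.0992.

\bibitem[Takezawa et~al.(2023)]{takezawa}
Y.~Takezawa, R.~Sato, H.~Bao, K.~Niwa, and M.~Yamada. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. In \emph{NeurIPS}, 2023. arXiv:2305.11420.

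\bibitem[Tandon et~al.(2017)]{tandon}
R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. In \emph{ICML}, 2017.

\bibitem[Thakur et~al.(2005)]{thakur}
R.~Thakur, R.~Rabenseifner, and W.~Gropp. Optimization of collective communication operations in MPICH. \emph{International Journal of High Performance Computing Applications}, 19(1):49--66, 2005.

\bibitem[Tr\"aff(2024)]{traff}
J.~L. Tr\"aff. Optimal, non-pipelined reduce-scatter and allreduce algorithms. arXiv:2410.14234, 2024.

\bibitem[Ying et~al.(2021)]{ying}
B.~Ying, K.~Yuan, Y.~Chen, H.~Hu, P.~Pan, and W.~Yin. Exponential graph is provably efficient for decentralized deep training. In \emph{NeurIPS}, 2021. arXiv:2110.13363.

\end{thebibliography}

\appendix

\section{Notations and basic tools}\label{app:notation}

In the constructions we take $d=1$ and compute the sum of the inputs. A \emph{form} is a linear combination of the inputs, identified with its coefficient vector. A \emph{schedule} of $t\ge1$ rounds on $w$ \emph{registers} is a sequence of $t$ matrices of size $w\times w$, each 2-sparse. Thus, in a round, each new register combines at most two old registers, and each old register is used at most twice. We use three facts.

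\begin{itemize}[leftmargin=10pt]
\item \emph{Composition.} Schedules on disjoint registers can run in parallel and can be padded with identity rounds. Permuting, scaling or erasing registers can be absorbed into an adjacent round.
\item \emph{Hypercube.} In $t$ rounds, $2^t$ registers can all obtain any one prescribed linear combination of their contents. Scale the registers, then add along one hypercube dimension per round.
\item \emph{Transposition.} Transposing the matrices and reversing their order gives a schedule for the transposed product.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
The matrices in \eqref{eq:single} are 2-sparse, which gives one direction. Conversely, after rescaling one factor, suppose $A_\tau\cdots A_1=\frac1n\one\one^\top$. A bipartite graph of maximum degree two is a union of two matchings. Hence $A_r=\Delta_r\Pi_r+\Delta'_r\Pi'_r$ with diagonal matrices $\Delta_r,\Delta'_r$ and permutation matrices $\Pi_r,\Pi'_r$. Let $\Sigma_r=\Pi_r\cdots\Pi_1$ and $\Sigma_0=I$. Then
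\[
W_r:=\Sigma_r^{-1}A_r\Sigma_{r-1}
=\Sigma_r^{-1}\Delta_r\Sigma_r+(\Sigma_r^{-1}\Delta'_r\Sigma_r)(\Sigma_r^{-1}\Pi'_r\Sigma_{r-1})
\]
has the form \eqref{eq:single}, and $W_\tau\cdots W_1=\Sigma_\tau^{-1}\frac1n\one\one^\top=\frac1n\one\one^\top$.

Suppose the factors are nonnegative, and let $c_r=W_r\cdots W_1\one$, so that $c_0=c_\tau=\one$. If $c_r(i)>0$, replace $W_r(i,j)$ by $W_r(i,j)c_{r-1}(j)/c_r(i)$. If $c_r(i)=0$, the original state is identically zero, and we let agent $i$ keep its value in that round. All rows are now stochastic. By induction, the new state is $x_i^{(r)}/c_r(i)$ whenever $c_r(i)>0$, so the outputs are unchanged.
\end{proof}

\section{Constructions}

\subsection{Sizes up to $3N/4$}\label{app:34}

We first treat two exceptional sizes.

\textbf{Five registers in three rounds.} Let $f_1,f_2,f_3$ be as in \eqref{eq:three}, and let $s=u_1+u_2+u_3$ and $e=u_4+u_5$. The matrix $F$ with rows $f_1,f_2,f_3,e,e$ is 2-sparse, and so is
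\[
\Lambda=\frac12\begin{bmatrix}1&0&0&1&0\\0&1&0&1&0\\0&0&-2&0&0\\1&1&0&0&0\\0&0&0&0&2\end{bmatrix}.
\]
Since $f_1=s+f_3$ and $f_2=s-f_3$, we have $\frac12f_1f_1^\top+\frac12f_2f_2^\top-f_3f_3^\top=ss^\top$. Therefore
\[
F^\top\Lambda F=ss^\top+se^\top+es^\top+ee^\top=\one_5\one_5^\top .
\]

\textbf{Ten registers in four rounds.} Round 1 makes two copies of each of five pair sums $z_1,\dots,z_5$. Round 2 makes three copies of $z_1+z_2$, three of $z_3+z_4$ and four of $z_5$. Round 3 makes five copies of $z_1+\dots+z_4$ and five of $z_5$. Round 4 makes ten copies of the total. No register is used more than twice in a round, and all weights are nonnegative.

\begin{lemma}\label{lem:34}
Let $t\ge2$ and $1\le w\le2^t$. Some schedule of $t$ rounds on $w$ registers produces at least $\min\{w,3\cdot2^{t-2}\}$ copies of the sum of all $w$ inputs. For even $w$, it can be chosen nonnegative.
\end{lemma}

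\begin{proof}
We use induction on $t$. For $w\in\{1,2,3,4,5,10\}$, we obtain $w$ copies from the identity, a hypercube, \eqref{eq:three}, or the two schedules above. This includes all cases with $t=2$. Now let $w\ge6$ and $w\ne10$, so that $t\ge3$. Put $c=\lceil w/4\rceil$.

\textbf{Step I.} In two rounds we make three copies of each of $c$ partial sums that add up to the total. A group of three or four inputs gives three copies of its sum, by \eqref{eq:three} or a hypercube. A group of six gives three copies of each of two partial sums: first form pair sums $z_1,z_2,z_3$, and then make three copies of $z_1+z_2$ and three of $z_3$.

Partition the inputs into groups of four together with
\begin{itemize}[leftmargin=10pt,itemsep=0pt]
\item no other group if $w\equiv0\pmod4$;
\item one group of three and one of six if $w\equiv1\pmod4$, in which case $w\ge9$;
\item one group of six if $w\equiv2\pmod4$;
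\item one group of three if $w\equiv3\pmod4$.
\end{itemize}
Each case gives $c$ partial sums. The weights are nonnegative for even $w$.

\textbf{Step II.} Suppose $w\ge3\cdot2^{t-2}$. Since $c\le2^{t-2}$, we can form three disjoint teams of $2^{t-2}$ registers, each containing one copy of every partial sum. A hypercube on each team, with weight zero on its other registers, finishes in $t-2$ rounds.

\textbf{Step III.} Suppose $w<3\cdot2^{t-2}$. Then $t\ge4$ and $c\le3\cdot2^{t-4}$. We write $w=w_1+w_2+w_3$ with $c\le w_j\le2^{t-2}$, as follows.

For odd $w$, take $w_j\in\{\lfloor w/3\rfloor,\lceil w/3\rceil\}$. The bound $\lfloor w/3\rfloor\ge c$ follows from $(w-2)/3\ge(w+3)/4$ when $w\ge17$, and it holds directly for $w=7,9,11,13,15$.

For even $w$, take $w_j\in\{2\lfloor w/6\rfloor,2\lceil w/6\rceil\}$. The bound $2\lfloor w/6\rfloor\ge c$ follows from $(w-4)/3\ge(w+2)/4$ when $w\ge22$, and it holds directly for $w=6,8,12,14,16,18,20$.

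Form three teams of sizes $w_j$, each containing one copy of every partial sum. Since $c\le\min\{w_j,3\cdot2^{t-4}\}$, the induction hypothesis gives a schedule of $t-2$ rounds on $w_j$ registers whose product has $c$ all-ones rows. Erase its other outputs and transpose it. The resulting schedule delivers the sum of $c$ designated registers to the whole team. For even $w$, each $w_j$ is even, so nonnegativity is preserved.
\end{proof}

Theorem \ref{thm:34} follows from Lemmas \ref{lem:34} and \ref{lem:matrix} with $w=n$ and $t=\tau$.

\subsection{Even sizes}\label{app:even}

Assume the hypotheses of Theorem \ref{thm:even}. Since $k<N/2$, we have $\sqrt N>50\tau^3$, and in particular $\tau\ge17$. Fix a power of two $K$ and an integer $\lambda$ with
\[
16\tau\le K<32\tau,\qquad \lambda=K\tau+1\le32\tau^2 .
\]
For forms $z_a$ and an index set $A$, write $z(A)=\sum_{a\in A}z_a$.

\begin{lemma}[\sc Overlapping blocks]\label{lem:site}
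Let $Q$ be a power of 2 with $\lambda<Q\le N$. Let $|A|=|B|=Q$ and $|A\setminus B|\le Q/2$. Suppose $Q$ registers hold $(z_a)_{a\in A}$ and $Q$ other registers hold $(z_a)_{a\in B}$. In $\log_2Q$ rounds, these $2Q$ registers can produce $Q-\lambda+1$ copies of $z(A)$, as many copies of $z(B)$, and $K$ copies of $z(A\setminus B)$.
\end{lemma}

\begin{proof}
Write $Q=Kq$ and $q=2^h$, so that $1\le h\le\tau-1$.

\textbf{Step I.} We arrange each of $A$ and $B$ on a cycle with positions $0,\dots,Q-1$. Divide a cycle into $K$ periods of length $q$, numbered from $0$. Cut each period at the offsets
\[
\Phi=\{0,1,2,4,\dots,q/2\},\qquad|\Phi|=h+1 .
\]
In period $\ell$ of the first cycle, let $A_*^\ell$ be the piece at offset $0$. For $0\le j<h$, let $A_j^\ell$ be the piece with offsets in $[2^j,2^{j+1})$. These pieces have sizes $1$ and $2^j$. Define $B_*^\ell$ and $B_j^\ell$ in the same way on the second cycle.

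Write $|A\setminus B|=bq+\rho$ with $0\le\rho<q$, so that $b\le K/2$. Place $A\setminus B$ in the $b$ whole periods $4,\dots,b+3$ and in those pieces $A_j^3$ for which $2^j$ occurs in the binary expansion of $\rho$. Fill the rest of the first cycle with $A\cap B$. Periods $0,1,2$ then lie in $B$. We can therefore arrange the second cycle so that
\begin{equation}\label{eq:pieces}
B_j^0=A_j^0\quad(0\le j<h),\qquad B_0^1=A_*^1,\qquad B_{j+1}^1=A_j^1\cup A_j^2\quad(0\le j\le h-2).
\end{equation}
The prescribed sets are disjoint and have the required sizes. Fill the remaining positions arbitrarily.

\textbf{Step II.} On each cycle, perform $x_i\leftarrow x_i+x_{i+2^r}$ for $r=0,\dots,h-1$. Register $i$ now holds the sum over the cyclic window $[i,i+q)$. Reserve the registers whose offset lies in $\Phi$. Each cycle has $K(h+1)\le\lambda-1$ of them.

For every other offset, the $K$ windows with that offset partition the cycle. A hypercube adds them in the remaining $\log_2K$ rounds. This gives the required copies of $z(A)$ and $z(B)$.

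\textbf{Step III.} Let $V$ be the span of the reserved windows that start in $[0,3q]$ on the first cycle or in $[0,q]$ on the second. There are $4(h+1)+2\le4\tau+2$ such windows.

The difference of two consecutive reserved windows is the sum over one piece minus the sum over the same piece in the next period. Hence, for each $j\in\{*,0,\dots,h-1\}$, the forms $z(A_j^0),\dots,z(A_j^3)$ have a common class $a_j$ modulo $V$. Likewise, $z(B_j^0)\equiv z(B_j^1)$ modulo $V$. By \eqref{eq:pieces},
\[
a_0=a_*,\qquad a_{j+1}=2a_j\quad(0\le j\le h-2).
\]
The window equal to period $0$ of the first cycle lies in $V$, so
\[
0=a_*+\sum_{j=0}^{h-1}a_j=q\,a_* .
\]
Thus every $a_j$ is zero, and $z(A_j^3)\in V$ for all $j$.

Each whole period is itself a reserved window. Consequently, $z(A\setminus B)$ is a linear combination of at most $4\tau+2+K/2\le K$ reserved registers. A hypercube on $K$ reserved registers that include these produces $K$ copies of it in the last $\log_2K$ rounds.
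\end{proof}

\textbf{Two shifted systems of blocks.} Put $Q=2^{t-1}$. Call a triple of positive integers $(t,g,P)$ \emph{admissible} if
\[
t\le\tau,\qquad 2^t>\lambda t,\qquad P\ge4Q/K,\qquad g\ge8PQ,\qquad g\text{ is even}.
\]
These conditions imply $t\ge2$ and $Q>\lambda$. Consider $g$ registers whose contents have sum $G$. The first round adds them in pairs. It leaves two copies, called the first and the second, of each pair sum $z_1,\dots,z_m$, where $m=g/2$.

Write $m=LQ+\delta$ with integers $L,\delta$ and $|\delta|\le Q/2$. Then $L\ge4P$. With $X(a)=z_1+\dots+z_a$, define
\begin{align*}
S_i&=X((i+1)Q)-X(iQ), &&0\le i\le P,\\
S'_i&=X((i+1)Q+\delta)-X(iQ+\delta), &&1\le i<L,\\
E_\theta&=X(\theta Q+\delta)-X(\theta Q), &&1\le\theta\le P,\\
Y&=X(m)-X((P+1)Q)+X(Q+\delta).
\end{align*}
For each \emph{cut} $\theta\in[P]$, telescoping gives two representations of the total:
\begin{align}
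G&=\sum_{0\le i<\theta}S_i+E_\theta+\sum_{\theta\le i<L}S'_i,\label{eq:type0}\\
G&=Y+\sum_{1\le i<\theta}S'_i-E_\theta+\sum_{\theta\le i\le P}S_i.\label{eq:type1}
\end{align}
Together, the two representations with the same cut use each $S_i$ and each $S'_i$ exactly once. A \emph{sum set} for $G$ is a set of registers whose contents have $G$ in their span.

\begin{lemma}[\sc Disjoint sum sets]\label{lem:sets}
For admissible $(t,g,P)$, some schedule of $t$ rounds on the $g$ registers produces a list of at least $2^t-\lambda t$ disjoint sum sets for $G$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each set has at most $g/2^t+2t$ registers.
\item For $1\le a\le Q-\lambda$, set number $a$ holds the terms of \eqref{eq:type0} with cut $\theta\equiv a\pmod P$.
\item One spare copy of every $S_i$, $S'_i$ and $E_\theta$ lies outside all the sets.
\end{enumerate}
\end{lemma}

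\begin{proof}
We use induction on $t$. After the pairing round, assign first copies to the blocks $S_i$ and second copies to the blocks $S'_i$.

For $1\le i\le P$, the index sets of $S_i$ and $S'_i$ differ by a shift of $\delta$. Up to sign, $E_i$ is the sum over one of their two set differences. Apply Lemma \ref{lem:site} to these two blocks, and apply hypercubes to all other blocks. After $t-1$ further rounds, we have at least $Q-\lambda+1$ copies of every $S_i$ and $S'_i$, and $K$ copies of every $E_\theta$.

The registers not assigned to a block have sum $Y$. Their number is
\[
g'=m+\delta-PQ=(L-P)Q+2\delta .
\]
It is even, and $g'\ge2PQ\ge8Q^2/K$. If $Q>\lambda(t-1)$, the triple $(t-1,g',2Q/K)$ is admissible. In this case we run its schedule on these registers during the same $t-1$ rounds, and keep $Q-\lambda(t-1)$ disjoint sum sets for $Y$. Otherwise we keep none; this is also the base of the induction. In both cases their number is
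\[
R=\max\{0,Q-\lambda(t-1)\}\le Q-\lambda .
\]

For $a=1,\dots,Q-\lambda$, form a set from \eqref{eq:type0} with $\theta\equiv a\pmod P$. For $a=1,\dots,R$, form a set from \eqref{eq:type1} with the same cut, using the $a$th sum set for $Y$. Each $S_i$ and $S'_i$ is needed at most $Q-\lambda$ times. Each $E_\theta$ is needed at most $2\lceil Q/P\rceil\le K/2$ times. Hence the sets can be chosen disjoint, and (ii) and (iii) hold. Their number is $Q-\lambda+R\ge2^t-\lambda t$.

Since $m/Q=g/2^t$, a set of the first kind has $L+1\le g/2^t+3/2$ registers. A set of the second kind has at most
\[
P+1+\frac{g'}Q+2(t-1)=\frac g{2^t}+\frac\delta Q+2t-1
\]
registers. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even}]
Let $t_1=\lceil\tau/2\rceil$, $t_2=\lfloor\tau/2\rfloor$ and $N_\nu=2^{t_\nu}$. For each \emph{side} $\nu\in\{1,2\}$, we build a schedule of $t_\nu$ rounds on $n$ registers, with product $F_\nu$. For an output form $a$ of side 1 and an output form $b$ of side 2, write $a\otimes b=ba^\top$.

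It suffices to express $\one\otimes\one$ as a linear combination of such terms, using each output register of each side at most once. Indeed, this gives $\one\one^\top=F_2^\top\Lambda F_1$, where $\Lambda$ has at most one nonzero entry in each row and column. Absorbing $\Lambda$ into an adjacent round leaves $\tau$ factors, and Lemma \ref{lem:matrix} applies.

\textbf{Step I.} We define the two schedules. Since $\sqrt{N/2}\le N_\nu\le\sqrt{2N}$ and $\tau\ge17$,
\begin{equation}\label{eq:slack}
\lambda t_\nu+1\le16\tau^2(\tau+1)+1\le17\tau^3,\qquad k/N_\nu>17\tau^3,\qquad N_\nu>35\tau^3 .
\end{equation}
Choose $g\equiv n\pmod{N_1}$ with $N/8\le g<N/8+N_1$. Then $g$ is even and $g<n$. Put $P=2N_1/K$. Both triples $(t_\nu,g,P)$ are admissible, by \eqref{eq:slack} and
\[
8P\cdot N_\nu/2\le16N/K\le N/8 .
\]
Let $G$ be the sum of the first $g$ inputs. On these inputs, side $\nu$ runs the schedule of Lemma \ref{lem:sets}. Denote its parameter $L$ by $L_\nu$, so that $4P\le L_\nu\le g/N_\nu+1/2$. We mark the forms of side 2 with a tilde.

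Side $\nu$ divides the other inputs into $\rho_\nu=(n-g)/N_\nu$ \emph{plain blocks} of size $N_\nu$. Hypercubes produce $N_\nu$ copies of each plain block sum. By \eqref{eq:slack},
\begin{equation}\label{eq:enough}
L_2\le\frac{N_1}8+3\le\frac{N_1}2-\lambda,\qquad
L_2+\rho_2\le N_1-\frac k{N_2}+\frac12\le N_1-\lambda t_1 .
\end{equation}
Thus side 1 has at least $L_2+\rho_2$ sum sets, and its first $L_2$ sets are as in Lemma \ref{lem:sets}(ii). The inequalities \eqref{eq:enough} also hold with the sides exchanged.

\textbf{Step II.} We express $G\otimes G$ using only the first $L_2$ sum sets of side 1, the first $L_1$ sum sets of side 2, and the spare copies. Let $H=G-\sum_{P\le i<L_1}S'_i$, and define $\tilde H$ in the same way on side 2. By \eqref{eq:type0},
\begin{equation}\label{eq:head}
H=\sum_{0\le i<\theta}S_i+E_\theta+\sum_{\theta\le i<P}S'_i\qquad\text{for every }\theta\in[P].
\end{equation}
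This representation has $P+1$ terms, and the same identity holds with tildes.

Expand $\tilde H=\sum_{j<P}\tilde S_j+\tilde E_P$. In $H\otimes\tilde S_j$ use the cut $j+1$, and in $H\otimes\tilde E_P$ use the cut $P$. The form $S_i$ is then multiplied by
\[
\sum_{i\le j<P}\tilde S_j+\tilde E_P=\tilde S_i+\tilde E_{i+1}+\sum_{i<j<P}\tilde S'_j ,
\]
where the equality compares the cuts $P$ and $i+1$ on side 2. We obtain the symmetric identity
\begin{align}
H\otimes\tilde H={}&\sum_{0\le i<j<P}\big(S_i\otimes\tilde S'_j+S'_j\otimes\tilde S_i\big)\notag\\
&+\sum_{0\le i<P}\big(S_i\otimes\tilde S_i+S_i\otimes\tilde E_{i+1}+E_{i+1}\otimes\tilde S_i\big)+E_P\otimes\tilde E_P.\label{eq:stair}
\end{align}
Next, with $i$ ranging over $[P,L_1)$ and $j$ over $[P,L_2)$,
\begin{equation}\label{eq:GG}
G\otimes G=H\otimes\tilde H+\sum_jH\otimes\tilde S'_j+\sum_iS'_i\otimes\tilde H+\sum_{i,j}S'_i\otimes\tilde S'_j .
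\end{equation}
Expand the first of these four parts by \eqref{eq:stair}. In the second, expand $H$ by \eqref{eq:head} with $\theta\equiv j+1\pmod P$. In the third, expand $\tilde H$ with $\theta\equiv i+1\pmod P$.

We count the registers used on side 1. In the second and fourth parts, the forms paired with $\tilde S'_j$ are exactly those in sum set $j+1$. These parts therefore use sets $P+1,\dots,L_2$. The first and third parts must be served by sets $1,\dots,P$ and the spare copies:
\begin{center}
\begin{tabular}{lcc}
\toprule
Form & Copies needed & Copies in sets $1,\dots,P$\\
\midrule
$S_i$, $0\le i<P$ & $P-i+1$ & $P-i$\\
$S'_i$, $1\le i<P$ & $i$ & $i$\\
$S'_i$, $P\le i<L_1$ & $P+1$ & $P$\\
$E_\theta$, $1\le\theta\le P$ & at most $2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
One spare copy of each form covers the difference. The expansion is symmetric, so the same count applies to side 2.

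\textbf{Step III.} On each side, $\one$ is the sum of $G$ and the plain block sums. It remains to express the terms of $\one\otimes\one$ that involve a plain block.

Pair every plain block of side 1 once with every plain block of side 2. For each plain block of side 2, expand its product with $G$ using one unused sum set of side 1. There are enough sets by \eqref{eq:enough}. Do the same with the sides exchanged. By Lemma \ref{lem:sets}(i) and \eqref{eq:slack}, a plain block sum of side 2 is needed at most
\[
\rho_1+\frac g{N_1}+2t_1=N_2-\frac k{N_1}+2t_1\le N_2
\]
times. Similarly, a plain block sum of side 1 is needed at most $N_1$ times. Hence no output register is used twice.
\end{proof}

\subsection{Special sizes and the 1-port model}\label{app:special}

\begin{proof}[Proof of Proposition \ref{prop:special}]
Write $\tau=2a+1$, so that $n=2^ab$ with $b=2^{a+1}-1$. In $a$ rounds, make $2^a$ copies of the sum of each of $b$ blocks of size $2^a$. Pair all blocks but one. In the next round, make $b$ copies of the sum of each pair of blocks and $b$ copies of the sum of the unpaired block. This uses each register at most twice, and it gives $b$ copies of each of $2^a$ partial sums. Then $b$ hypercubes of size $2^a$ finish in $a$ rounds. All weights are nonnegative, so Lemma \ref{lem:matrix} gives convex weights.
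\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oneport}]
The size $n/2$ satisfies the hypotheses of Theorem \ref{thm:34} in the first case. It satisfies those of Theorem \ref{thm:even} in the second, because $36>25\sqrt2$. Hence it has a 2-port single-copy algorithm of $\tau-1$ rounds.

In the first 1-port round, average the agents in pairs. We maintain a partition into pairs in which both members of pair $i$ hold the state of simulated agent $i$. To simulate a round with permutation $\pi$, match the first member of pair $i$ with the second member of pair $\pi(i)$. Both compute the update \eqref{eq:single} of simulated agent $i$, and they become the new pair $i$.
\end{proof}

\section{Memory bounds}\label{app:lower}

We repeatedly use that a state after round $r$ depends on at most $2^r$ of the input vectors.

\subsection{Odd sizes}

\begin{proof}[Proof of Theorem \ref{thm:odd}]
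Suppose $D_i^{(\tau-1)}\le d$ for all $i$. Work in the space of scalar linear forms in the $nd$ input coordinates. Let $U_i$ be the span of the coordinates of $x_i^{(\tau-1)}$, and let $T$ be the span of the coordinates of $\bar u$. Then $\dim U_i\le d=\dim T$.

Let $Z_i$ be the set of indices $s$ such that $x_i^{(\tau-1)}$ does not depend on $u_s$. We have $|Z_i|\ge n-N/2>0$. Every nonzero form in $T$ depends on every input vector, so $U_i\cap T=\{0\}$.

Let $j=\pi_\tau(i)$. Correctness gives $T\subseteq U_i+U_j$, and hence
\[
\dim U_i+d=\dim(U_i+T)\le\dim(U_i+U_j)\le\dim U_i+d .
\]
The same holds with $i$ and $j$ exchanged. Therefore $U_i+T=U_i+U_j=U_j+T$, and both $U_i$ and $U_j$ have dimension $d$. Thus $V=U_i\oplus T$ is the same space for all agents on one cycle of $\pi_\tau$. Moreover, for every $s\in Z_i$,
\begin{equation}\label{eq:determined}
U_i=\{f\in V:\ f\text{ does not depend on }u_s\}.
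\end{equation}
So two agents on the cycle whose sets $Z_i$ intersect have the same space $U_i$.

Consecutive agents on a cycle have different spaces, since $T\not\subseteq U_i$. In particular, $\pi_\tau$ has no fixed point. As $n$ is odd, $\pi_\tau$ has an odd cycle, and at least three different spaces occur on it. The corresponding sets $Z_i$ are pairwise disjoint. Hence $3(n-N/2)\le n$, that is, $n\le3N/4$. This proves (i).

For (ii), take $d=1$ and write $V=\operatorname{span}\{\one,f\}$ on the odd cycle. By \eqref{eq:determined}, each $U_i$ is spanned by $f-f_s\one$ for some $s$. This line contains a nonzero nonnegative vector only if $f_s$ is the smallest or the largest entry of $f$. With nonnegative weights, at most two different spaces could therefore occur on the cycle, a contradiction.
\end{proof}

\subsection{Sizes just below a power of 2}

We use the following inequality of \citet{marsaglia}. Suppose two matrices $A,B$ of equal size have column spaces that intersect in dimension $\kappa$ and row spaces that intersect in dimension $\kappa'$. Then
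\begin{equation}\label{eq:rank}
\rank(A-B)\ge\rank A+\rank B-\kappa-\kappa' .
\end{equation}
To see this, take full-rank factorizations $A=A_1A_2$ and $B=B_1B_2$, and apply Sylvester's rank inequality to $A-B=[A_1\ \ B_1]\left[\begin{smallmatrix}A_2\\-B_2\end{smallmatrix}\right]$.

\begin{proof}[Proof of Theorem \ref{thm:window}]
Let $t=\lfloor\tau/2\rfloor$, $q=2^t$ and $p=2^{\tau-t}$. Then $k<q\le p$ and $1/p+1/q\le3/\sqrt N$.

\textbf{Step I.} We count paths. Form the layered multigraph with edges $(i,r-1)\to(i,r)$ and $(\pi_r(i),r-1)\to(i,r)$. Between consecutive layers, all in-degrees and out-degrees equal two. Let $1+\Gamma(y,s)$ be the number of paths from $(s,0)$ to $(y,\tau)$.

Every output depends on every input, so $\Gamma$ is a nonnegative integer matrix. All its row and column sums equal $N-n=k$. Hence $\|\Gamma\|_2\le k$ and $\|\Gamma\|_F^2\ge nk$, which gives
\begin{equation}\label{eq:gamma}
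\rank\Gamma\ge\|\Gamma\|_F^2/\|\Gamma\|_2^2\ge n/k .
\end{equation}

There is at most one path from $(s,0)$ to any $(v,t)$. Otherwise, $\Gamma(y,s)$ would be at least the number of paths from $(v,t)$ to $(y,\tau)$, and summing over $y$ would give $k\ge p$. In the same way, $k<q$ shows that there is at most one path from $(v,t)$ to any $(y,\tau)$.

Thus $(v,t)$ is reached from a set $\mathcal I_v$ of exactly $q$ inputs and reaches a set $\mathcal O_v$ of exactly $p$ outputs. Each pair $(y,s)$ lies in exactly $1+\Gamma(y,s)$ of the rectangles $\mathcal O_v\times\mathcal I_v$.

\textbf{Step II.} We bound the total rank of the corrections. By linearity, there are matrices $A_{yv}$ and $B_{vs}$ such that
\[
x_v^{(t)}=\sum_{s\in\mathcal I_v}B_{vs}u_s,\qquad
n\,x_y^{(\tau)}=\sum_{v:\,y\in\mathcal O_v}A_{yv}x_v^{(t)} .
\]
Let $M_v$ be the block matrix with blocks $A_{yv}B_{vs}$ for $(y,s)\in\mathcal O_v\times\mathcal I_v$. It factors through the state of $v$, so $\rank M_v\le D_v^{(t)}$. Let $\Omega$ be the matrix of the same size with every block equal to $I_d$. Put $C_v=\Omega-M_v$ and $r_v=\rank C_v$.

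Correctness says that the blocks $M_v(y,s)$ add up to $I_d$ for each pair $(y,s)$. If $\Gamma(y,s)=0$, there is only one such block, so $C_v(y,s)=0$. Hence $C_v$ has at most $k$ nonzero blocks in each block row and each block column. Moreover, after padding with zeros, $\sum_vC_v$ is the Kronecker product of $\Gamma$ and $I_d$. By \eqref{eq:gamma},
\begin{equation}\label{eq:total}
\sum_vr_v\ge nd/k .
\end{equation}

\textbf{Step III.} We show that the corrections cost memory. Let $\kappa$ be the dimension of the intersection of the column spaces of $\Omega$ and $C_v$. A vector in this intersection has $p$ equal blocks. So the column space of $C_v$ projects onto a space of dimension at least $\kappa$ in every block row.

Choose $r_v$ columns of $C_v$ that form a basis of its column space. At least $\kappa$ of them are nonzero in each of the $p$ block rows, while each is nonzero in at most $k$ block rows. Therefore $\kappa\le kr_v/p$. The same argument for rows gives $\kappa'\le kr_v/q$. Since $\rank\Omega=d$, inequality \eqref{eq:rank} yields
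\[
D_v^{(t)}\ge\rank(\Omega-C_v)\ge d+r_v\Big(1-\frac kp-\frac kq\Big)\ge d+r_v\Big(1-\frac{3k}{\sqrt N}\Big).
\]
The last factor is positive. Summing over $v$ and using \eqref{eq:total} proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
Let $m=n/k$ and $w=2^{\tau-2a}$, so that $m=kw-1$. In $a$ rounds, hypercubes make $k$ copies of each of $m$ block sums $z_i$, $i\in\mathbb Z_m$. Arrange the agents in $k$ cycles, each holding one copy of every $z_i$.

On each cycle, perform $x_i\leftarrow x_i+x_{i+2^r}$ for $0\le r<\tau-2a$. Position $i$ then holds $z_i+\dots+z_{i+w-1}$. On the last cycle only, each agent keeps $z_i$ as a second vector and subtracts it at the end. Thus $k-1$ cycles hold all windows of length $w$, and the last cycle holds all windows of length $w-1$.

Since $(k-1)w+(w-1)=m$, we can choose one window from each cycle so that they partition $\mathbb Z_m$. The $m$ rotations of this choice divide the agents into groups of size $k$. A hypercube on each group finishes in the remaining $a$ rounds.
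\end{proof}

\subsection{The 1-port model}

\begin{proof}[Proof of Theorem \ref{thm:oneport}]
Suppose $D_i^{(\tau-2)}\le d$ for all $i$. The matchings of the last two rounds form alternating cycles. Since $n/2$ is odd, some cycle contains an odd number $\ell$ of pairs from round $\tau-1$. If $\ell=1$, its outputs depend on at most $N/2<n$ inputs, so $\ell\ge3$.

Number these pairs cyclically by $j\in\mathbb Z_\ell$. Let $y_j,y'_j$ be the states of the two agents of pair $j$ after round $\tau-2$. The last round joins pair $j$ to pair $j+1$, so there are matrices $A_j^\pm,B_j^\pm$ with
\begin{equation}\label{eq:relation}
\sum_su_s=F_j^++F_{j+1}^-,\qquad F_j^\pm=A_j^\pm y_j+B_j^\pm y'_j .
\end{equation}

The state $y_j$ occurs in two of these relations. In each of them, at least $n-3N/4>N/8$ inputs influence none of the other three states, and these inputs must influence $y_j$. Since $y_j$ depends on at most $N/4$ inputs, some input $u_s$ has this property in both relations.

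Let $C$ be the coefficient matrix of $u_s$ in $y_j$. Then $A_j^+C=A_j^-C=I_d$. As $C$ has at most $d$ rows, it is square and invertible, so $A_j^+=A_j^-$. The same argument gives $B_j^+=B_j^-$.

Thus $F_j^+=F_j^-=:F_j$, and \eqref{eq:relation} becomes $F_j+F_{j+1}=\sum_su_s$ for all $j$. Because $\ell$ is odd, $F_j=\frac12\sum_su_s$. But $F_j$ depends on at most $N/2<n$ inputs, a contradiction.
\end{proof}

\end{document}
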